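\documentclass[conference]{IEEEtran}
\usepackage{amssymb,amsfonts,amsmath,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\SE}{\mathrm{SE}}
\newcommand{\MMSE}{\mathrm{MMSE}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bg}{\bm{g}}
\newcommand{\br}{\bm{r}}
\newcommand{\bee}{\bm{e}}
\newcommand{\bw}{\bm{w}}
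\newcommand{\bB}{\bm{B}}
\newcommand{\bom}{\bm{\omega}}
\newcommand{\bnu}{\bm{\nu}}
\newcommand{\bze}{\bm{\zeta}}
\newcommand{\bpsi}{\bm{\psi}}

\begin{document}

\title{Low-Degree Optimality of Message Passing in\\ Noisy Multi-Layer Generalized Linear Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of an $n$-dimensional i.i.d.\ sub-Gaussian signal from the output of a network of any fixed depth with known i.i.d.\ Gaussian weights. The widths are proportional, every activation is preceded by Gaussian noise of positive variance, and the hidden activations grow at most linearly. We prove that no polynomial of degree $o(n)$ in the weights, with arbitrary dependence on the output, beats the error given by the state evolution of multi-layer approximate message passing, seeded with vanishing side information. When the unseeded state evolution converges to a stable fixed point, its error is exactly the limiting optimal error at every degree $1\ll D\ll n$. Conversely, given an arbitrarily weak extra observation of the signal, polynomials of degree $O(n)$ approach the Bayes error. With such an observation, the degree needed to cross the hard phase is therefore of order exactly $n$.
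\end{abstract}

A multi-layer network turns a signal into an observation by alternating linear maps and entrywise non-linearities. Manoel, Krzakala, M\'ezard and Zdeborov\'a \cite{MKMZ} asked how well this can be undone when the weights are random and known. They introduced the multi-layer approximate message passing algorithm (ML-AMP), predicted its error and the minimum mean-squared error (MMSE), and found regions of parameters where the two differ. They called these regions \emph{hard}, while pointing out that the name rests on the failure of a single algorithm. Both of their formulas have since been proved under regularity assumptions. This paper is about the claim of hardness.

We establish it for polynomial estimators, the usual testing ground for average-case hardness, when the weights are Gaussian and each layer carries some noise. Section~\ref{sec:problem} states the results. Section~\ref{sec:amp} removes from the problem everything that ML-AMP learns. Section~\ref{sec:poly} contains the main argument: a low-degree polynomial cannot exploit what remains if a certain resampling chain has small overlaps. Section~\ref{sec:degree} derives this condition from the state evolution and proves the theorems. Section~\ref{sec:examples} exhibits an explicit hard phase.

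\section{Problem statement}\label{sec:problem}

{\bf Model:} Fix $L\ge1$. The widths $n_0,\dots,n_L$ grow with $n=n_L$, and $n_{\ell-1}/n_\ell\to\alpha_\ell\in(0,\infty)$. The matrices $W^{(\ell)}\in\R^{n_{\ell-1}\times n_\ell}$ have independent $\cN(0,1/n_\ell)$ entries. The signal $\bx=\bh^{(L)}$ has i.i.d.\ entries of law $P_X$. For $\ell=L,\dots,1$,
\begin{equation}\label{eq:model}
\begin{aligned}
\bz^{(\ell)}&=W^{(\ell)}\bh^{(\ell)}+\cN(0,\Delta_\ell I),\\
\bh^{(\ell-1)}&=f^{(\ell)}_{\xi}(\bz^{(\ell)}),
\end{aligned}
\end{equation}
where $f^{(\ell)}$ acts entrywise and each entry uses its own independent noise $\xi$. One observes $\by=\bh^{(0)}$ and all the weights. We assume throughout:
\begin{itemize}
\item $\Delta_\ell>0$ for every $\ell$;
\item $P_X$ is sub-Gaussian;
\item the activations are measurable, and for $\ell\ge2$ they satisfy $|f^{(\ell)}_\xi(z)|\le C(1+|z|+|\xi|)$ with $\xi$ sub-Gaussian.
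\end{itemize}
No smoothness is needed, and the output channel $f^{(1)}$ is arbitrary. We call \emph{layer $k$} the set of $n_k$ units that carry $\bh^{(k)}$ and, if $k<L$, also $\bz^{(k+1)}$.

{\bf State evolution:} Consider a scalar model with one unit per layer. Take $h^{(L)}\sim P_X$ and independent standard Brownian motions $\omega^{(\ell)},\beta^{(\ell)}$. With $\rho_\ell=\E(h^{(\ell)})^2$, put
\begin{gather*}
z^{(\ell)}=\omega^{(\ell)}(\rho_\ell+\Delta_\ell),\qquad h^{(\ell-1)}=f_\xi^{(\ell)}(z^{(\ell)}),\\
B^{(\ell)}(\hat m)=\hat m\,h^{(\ell)}+\beta^{(\ell)}(\hat m).
\end{gather*}
Let $p=(m_\ell,\hat m_\ell)_{\ell\le L}$ with $0\le m_\ell\le\rho_\ell+\Delta_\ell/2$ and $\hat m_\ell\ge0$, and set $V_\ell=\rho_\ell+\Delta_\ell-m_\ell$. Write $\E_p$ for the conditional expectation given $y=h^{(0)}$, each $\omega^{(\ell)}$ up to time $m_\ell$, and each $B^{(\ell)}$ up to time $\hat m_\ell$. Define
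\[
\hat h^{(\ell)}(p)=\E_p h^{(\ell)},\qquad g^{(\ell)}(p)=\frac{\E_p z^{(\ell)}-\omega^{(\ell)}(m_\ell)}{V_\ell}.
\]
Each of these depends only on the last observed values in its own layer, which we call \emph{fields}. They are the update functions of ML-AMP, and the state evolution of \cite{MKMZ} iterates the map
\[
\SE(p)=\big(\E\,\hat h^{(\ell)}(p)^2,\ \alpha_\ell\,\E\, g^{(\ell)}(p)^2\big)_{\ell\le L}.
\]

By the formula for the mean of a Brownian bridge, $g^{(\ell)}(p)=\E_p\Theta^{(\ell)}$ for the fixed Gaussian variable
\[
\Theta^{(\ell)}=2\big(z^{(\ell)}-\omega^{(\ell)}(\rho_\ell+\Delta_\ell/2)\big)/\Delta_\ell .
\]
So $\hat h$ and $g$ are uniformly sub-Gaussian martingales in $p$. For $p\le p'$, in the coordinatewise order,
\begin{multline}\label{eq:incr}
\SE(p')-\SE(p)=\big(\E[\hat h^{(\ell)}(p')-\hat h^{(\ell)}(p)]^2,\\
\alpha_\ell\E[g^{(\ell)}(p')-g^{(\ell)}(p)]^2\big)_{\ell\le L}.
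\end{multline}
The map $\SE$ is thus bounded and monotone, and by martingale convergence it is continuous from below.

For $0\le\eps<\min_\ell\Delta_\ell/2$, the \emph{seeded} iteration
\begin{equation}\label{eq:seed}
p_0=\eps\one,\qquad p_{t+1}=\SE(p_t)+\eps\one
\end{equation}
increases to a fixed point $p(\eps)$, which is non-decreasing in $\eps$. Put
\[
\cE(\eps)=\E\big[h^{(L)}-\hat h^{(L)}(p(\eps))\big]^2,\qquad \cE^+=\lim_{\eps\downarrow0}\cE(\eps).
\]
Thus $\cE(0)$ is the error that state evolution assigns to ML-AMP, and $\cE^+$ is that error with vanishing side information. The seed lets the iteration leave an unstable fixed point, as a spectral initialization does in phase retrieval.

Call $p(0)$ \emph{stable} if each of its neighborhoods contains a point $\bar p$ with $\SE(\bar p)<\bar p$ in every coordinate. Then $p(0)\le p(\eps)\le\bar p$ for small $\eps$, so $\cE^+=\cE(0)$. This holds whenever $\SE$ has a Jacobian $\mathcal J$ at $p(0)$ of spectral radius below one: take $\bar p=p(0)+\delta(I-\mathcal J)^{-1}\one$.

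{\bf Main results:} An \emph{estimator of degree $D$} is an $\R^n$-valued polynomial $F$ of total degree at most $D$ in the entries of $W^{(1)},\dots,W^{(L)}$, whose coefficients are arbitrary measurable functions of $\by$. Let $\MMSE_D$ be the infimum of $\E|F-\bx|^2/n$ over such estimators. Let $\MMSE_D(\eps)$ be the same infimum when the coefficients may also depend on $\sqrt\eps\,\bx+\cN(0,I)$. It is non-increasing in $\eps$. Finally, $\MMSE$ is the normalized Bayes error given $\by$ and the weights. The three theorems hold under the assumptions above.

\begin{theorem}\label{thm:lower}
For every $\eta>0$ there are $c,\eps>0$ such that
\[
\liminf_{n\to\infty}\MMSE_{cn}(\eps)\ge\cE^+-\eta .
\]
In particular, $\liminf\MMSE_D\ge\cE^+$ whenever $D=o(n)$.
\end{theorem}

\begin{theorem}\label{thm:const}
For every $\eta>0$ there is a constant $D$ such that $\limsup\MMSE_D\le\cE(0)+\eta$. Hence, if $p(0)$ is stable,
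\[
\MMSE_D\to\cE(0)\quad\text{whenever } D\to\infty,\ D=o(n).
\]
\end{theorem}

\begin{theorem}\label{thm:linear}
For all $\eta,\eps>0$ there is $C$ such that $\MMSE_{Cn}(\eps)\le\MMSE+\eta$ for all large $n$.
\end{theorem}

In the hard phase one can pick a target error $e$ with $\limsup\MMSE<e<\cE^+$. By Theorems~\ref{thm:lower} and~\ref{thm:linear}, for each small $\eps>0$ the least $D$ with $\MMSE_D(\eps)\le e$ is of order $n$.

{\bf Context:} The free energy formula of \cite{MKMZ} was proved for two layers in \cite{Gabrie} and for any depth in \cite{ChenXia}, for bounded smooth activations. That ML-AMP follows its state evolution was proved in \cite{GB}, for regular update functions. Gaps between the two errors are mapped out for generative priors in \cite{Aubin}. These works do not bound other efficient algorithms.

For one layer, message passing is optimal among first-order methods with a bounded number of steps \cite{CMW,MWu}. Polynomials are a different benchmark \cite{KWB,SchW}, in which degree $D$ is a proxy for running time $e^{D}$ up to logarithmic factors in the exponent. Montanari and Wein \cite{MWein} showed that polynomials of constant degree match message passing in rank-one matrix estimation, and Sohn and Wein \cite{SohnW} found sharp recovery thresholds at growing degree. The closest results are those of Li \cite{Li} and of Fu, Jones, Sohn and Wein \cite{FJSW}, who extend the equivalence of \cite{MWein} to growing degree, up to $o(n)$ in \cite{FJSW}. In that problem the signal is added to one Gaussian matrix. Here several matrices are coupled through hidden layers, and the hidden variables change both their means and their covariances.

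We borrow several ideas. Conditioning on what message passing already knows appears in \cite{Li}, and working just above a stable fixed point appears in \cite{FJSW}. Section~\ref{sec:amp} adapts Gaussian conditioning \cite{Bolt} in the incremental form of \cite{MWu}. Overlaps were linked to low-degree testing in \cite{FP}. The norm identities we use are classical \cite{Barg,Janson}, and Theorem~\ref{thm:const} follows the approach of \cite{BLM,MWein}. To our knowledge the argument of Section~\ref{sec:poly} is new. It enumerates no graphs and does not require independent hidden variables.

Theorem~\ref{thm:lower} is a statement about polynomials, and not about all efficient algorithms. We do not treat non-Gaussian weights or noiseless layers. Without noise, lattice reduction can beat message passing \cite{GZ}.

\section{Message passing and analysis}\label{sec:amp}

{\bf A contracting direction:} A generic seed makes the fixed point strictly stable.

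\begin{lemma}\label{lem:contract}
For almost every seed $\eps$ there are $v\in(0,\infty)^{2L}$ and $\lambda_0\in(0,1)$ such that $p=p(\eps)$ satisfies $\SE(p+\delta v)-\SE(p)\le\lambda_0\delta v$ for all small $\delta>0$.
\end{lemma}

\begin{proof}
The monotone function $p(\cdot)$ is differentiable almost everywhere. Let $v=p'(\eps)$. The fixed point equation gives $v\ge\one$. For $\kappa>0$ and small $\delta$ we have $p+\delta v\le p(\eps+(1+\kappa)\delta)$, so
\[
\SE(p+\delta v)-\SE(p)\le(1+\kappa)\delta(v-\one)+o(\delta).
\]
Take $\kappa$ small.
\end{proof}

{\bf Revealing one product:} For vectors $\ba,\bb$ with $|\bb|<1$, let $\mathsf P_{\ba,\bb}$ be the law of a matrix with independent rows $\cN(a_\mu\bb,I-\bb\bb^T)$. This is the law of a standard Gaussian matrix $G$ given that $G\bb+\cN(0,(1-|\bb|^2)I)=\ba$. Let $\tilde W\sim\mathsf P_{\ba,\bb}$ and let $\bee$ be a unit vector. Gaussian conditioning gives two rules.

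\emph{Left rule.} With $\chi=\ba\cdot\bee$, the vector $\br=\tilde W^T\bee$ has law $\cN(\chi\bb,I-\bb\bb^T)$. We can write $\tilde W=\bee\br^T+(I-\bee\bee^T)\tilde W'$, where $\tilde W'$ has law $\mathsf P_{\ba-\chi\bee,\bb}$ given $\br$.

\emph{Right rule.} With $\chi=\bb\cdot\bee$, the vector $\br=\tilde W\bee$ has law $\cN(\chi\ba,(1-\chi^2)I)$. We can write $\tilde W=\br\bee^T+\tilde W'(I-\bee\bee^T)$, where $\tilde W'$ has law $\mathsf P_{\ba',\bb'}$ given $\br$, and
\[
\ba'=\frac{\ba-\chi\br}{\sqrt{1-\chi^2}},\qquad\bb'=\frac{\bb-\chi\bee}{\sqrt{1-\chi^2}} .
\]
In both cases $\tilde W'$ is obtained by replacing the revealed component with fresh noise.

{\bf Conditioning on the messages:} Fix $\eps>0$ and $T\ge1$. We construct vectors of fields $\bom^{(\ell)}_t,\bB^{(\ell)}_t$, $t\le T$, that follow (\ref{eq:seed}). Let $\cG$ be generated by $\by$ and these fields. Let $\cX$ be the list of all $\bz^{(\ell)}$, all $\bh^{(\ell)}$ and all fields, and let $\PP$ be its law. Let $\PP^\circ$ be the law under which the units are independent and each is distributed as in the scalar model, with fields taken at $p_0,\dots,p_T$.

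We often drop the index $\ell$, and write $m_t,\hat m_t,V_t$ for the values at $p_t$. Let $\hat\bh_t$ and $\bg_t$ be the functions $\hat h(p_{t-1})$ and $g(p_{t-1})$ applied entrywise to the fields, with $\hat\bh_0=\bg_0=0$.

\begin{lemma}\label{lem:cond}
One can construct the fields, matrices $\tilde W^{(\ell)}$, and functions $\ba_\ell,\bb_\ell$ of $\cX$ with the following properties.

(i) $W^{(\ell)}$ is an affine function of $\tilde W^{(\ell)}$ with $\cG$-measurable coefficients. Given $\cX$, the $\tilde W^{(\ell)}$ are independent with laws $\mathsf P_{\ba_\ell,\bb_\ell}$.

(ii) $\log(d\PP/d\PP^\circ)\le o_{\PP}(n)$.

(iii) $\ba_\ell$ is a linear combination of $\bz^{(\ell)}$ and a bounded number of $\cG$-measurable vectors, and likewise $\bb_\ell$ with $\bh^{(\ell)}$. The coefficients are functions of $\cX$. They and the norms of the vectors are $O_{\PP}(\sqrt n)$.

(iv) $|\ba_\ell-\ba_\ell^\circ|=o_{\PP}(\sqrt n)$ and $|\bb_\ell-\bb_\ell^\circ|=o_{\PP}(1)$, where
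\[
\ba^\circ=\frac{\bz-\bom_T-V_T\bg_T}{\sqrt{V_T}},\qquad\bb^\circ=\frac{\bh-\hat\bh_T}{\sqrt{n_\ell V_T}} .
\]
\end{lemma}

\begin{proof}
We add one vector at a time and use two observations. First, under $\PP^\circ$ the empirical inner products of $\bz,\bh,\bom_t,\hat\bh_t,\bg_t$ concentrate at an exponential rate, since their entries are sub-Gaussian. As long as (ii) holds, they have the same limits under $\PP$. Second, (ii) is preserved if the conditional laws of the new vector under $\PP$ and $\PP^\circ$ have relative entropy $o_{\PP}(n)$. Indeed, the positive part of a log-likelihood ratio has mean at most the relative entropy plus one.

To start, split the Gaussian noise in (\ref{eq:model}) into $\bom_0\sim\cN(0,\eps I)$ and an independent remainder, and put $\bB_0=\eps\bh+\cN(0,\eps I)$. Given $\bom_0$ and the earlier layers, $\bz-\bom_0\sim\cN(0,\bar VI)$ with $\bar V=|\bh|^2/n_\ell+\Delta-\eps$. Induction from the signal to the output gives $\bar V\to V_0$ and (ii). The case $T=0$ follows with $\tilde W=\sqrt{n_\ell}\,W$ and
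\begin{equation}\label{eq:start}
\ba=(\bz-\bom_0)/\sqrt{\bar V},\qquad\bb=\bh/\sqrt{n_\ell\bar V}.
\end{equation}

To pass from $t$ to $t+1$, put $d=m_{t+1}-m_t$ and $\hat d=\hat m_{t+1}-\hat m_t$. By (\ref{eq:incr}), $d=\E(\hat h_{t+1}-\hat h_t)^2$ and $\hat d=\alpha\E(g_{t+1}-g_t)^2$. We apply the following two steps to each matrix. A step with zero increment is skipped and its field is left unchanged.

Apply the left rule with $\bee$ proportional to $\bg_{t+1}-\bg_t$. Since $\E_{p_t}[z-\omega_t]=V_tg_{t+1}$, we get $\chi/\sqrt{n_\ell}\to(V_t\hat d)^{1/2}$. Set
\[
\bB_{t+1}=\bB_t+\hat d^{1/2}\br+\hat d\,\hat\bh_t .
\]
The increment has conditional mean $\hat d\,\bh+o_{\PP}(\sqrt n)$ and covariance $\hat d(I-\bb\bb^T)$, with $|\bb|^2\to1-(\Delta-\eps)/V_t$. Under $\PP^\circ$ its law is $\cN(\hat d\,\bh,\hat dI)$. So (ii) persists, and $\ba$ becomes $(\bz-\bom_t-V_t\bg_{t+1})/\sqrt{V_t}+o_{\PP}(\sqrt n)$.

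Next apply the right rule with $\bee$ proportional to $\hat\bh_{t+1}-\hat\bh_t$. Now $\chi\to(d/V_t)^{1/2}$. Set
\[
\bom_{t+1}=\bom_t+d^{1/2}\br+d\,\bg_{t+1}.
\]
The increment has conditional mean $d(\bz-\bom_t)/V_t+o_{\PP}(\sqrt n)$ and covariance $(dV_{t+1}/V_t+o_{\PP}(1))I$. Up to the error terms these are the values for a Brownian bridge, so (ii) persists. Substitution in $\ba',\bb'$ gives (iv). Both rules preserve (i) and (iii), because $\bee$ and $\br$ are $\cG$-measurable.
\end{proof}

\section{Polynomials and resampling}\label{sec:poly}

{\bf Setting:} In this section $\cX$ is any random vector, and $\sigma=(\ba_\ell,\bb_\ell)_{\ell\le L}$ is a function of it with
\begin{equation}\label{eq:K}
|\ba_\ell|^2\le Kn,\qquad|\bb_\ell|^2\le1-1/K .
\end{equation}
Given $\cX$, the matrices $\tilde W^{(\ell)}$ are independent with laws $\mathsf P_{\ba_\ell,\bb_\ell}$. The vector $\ba_\ell$ lives on layer $\ell-1$ and $\bb_\ell$ on layer $\ell$. For $j\in\{0,1\}$, let $\sigma_j$ collect the vectors on layers of parity $j$. It contains exactly one vector for each matrix. Let $\cF_j$ be generated by some function of $\cX$ that determines $\sigma_{1-j}$.

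{\bf The chain:} Fix numbers $s_\ell>1$ and $\hat s_\ell>0$. Let $R$ be a noisy copy of $\sigma_j$, with independent Gaussian noise of variance $s_\ell$ on each entry of $\ba_\ell$ and $\hat s_\ell/n_\ell$ on each entry of $\bb_\ell$. Write the noise on $\ba_\ell$ as $\bnu_\ell+\sqrt{s_\ell-1}\,\bnu'_\ell$. Here and below, $\bnu,\bnu',\bze,\bze'$ are independent standard real Gaussian vectors. Define the \emph{modes}
\[
\bu_\ell=\begin{cases}\sqrt{\hat s_\ell/n_\ell}\,(\ba_\ell-\bnu_\ell+\ii\sqrt2\,\bze_\ell)&\text{if }\ba_\ell\in\sigma_j,\\[2pt]
\sqrt{s_\ell}\,\bb_\ell&\text{if }\bb_\ell\in\sigma_j.\end{cases}
\]
Let $\cS$ be generated by $(\cX,\bnu,\bze)$, and $\cR_j$ by $\cF_j$ and $R$. Starting from the joint law, redraw all these variables alternately given $\cR_j$ and given $\cS$. This stationary chain produces observations $R_0,\dots,R_k$ and, between them, modes $\bu_{\ell,1},\dots,\bu_{\ell,k}$. Let $N_\ell$ be the $k\times k$ matrix with entries $\bu_{\ell,i}^*\bu_{\ell,i'}$ for $i<i'$, and zero elsewhere.

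\begin{proposition}\label{prop:main}
For $K>1$ and $\lambda\in(0,1)$ there is $C_0\ge2$ with the following property. Let $C_0\le s_\ell\le\tau$ for all $\ell$, $k\ge C_0\log^2\tau$ and $c_0>0$. Suppose that for both parities, with probability at least $1-e^{-c_0n}$,
\begin{equation}\label{eq:hyp}
|\bu_{\ell,i}|^2\le\tau,\qquad\|N_\ell\|\le\lambda\qquad\text{for all }\ell,i.
\end{equation}
Then there are $c>0$ and $n_*$, which depend on the constants and widths but not on the law of $\cX$, such that for $n\ge n_*$
\[
\big(\E\langle F,\bpsi\rangle\big)^2\le3\,\E|F|^2\ \E\big|\E[\bpsi\mid\cR_j]\big|^2 .
\]
This holds for both $j$, every vector-valued polynomial $F(\tilde W)$ of degree $D\le cn$, and every square-integrable $\bpsi(\cX)$.
\end{proposition}

The idea is to write $F$ as an average of a function that sees $\sigma_j$ only through $R$, and to show that this function has about the same norm as $F$. Noise on one parity can be traded for extra variance in the matrices, along the modes of the other parity. That variance can be traded back, with a gain, for noise on the other parity.

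{\bf Norms:} Let $A$ range over $L$-tuples of complex matrices of the sizes of the weights. For a vector-valued polynomial $P(A)$ and a Hermitian operator $M\succeq0$ on this space, let $\|P\|_M^2=\E|P(A)|^2$, where $A$ is circular complex Gaussian with covariance $M$. Writing $P=\sum_d\langle P_d,A^{\otimes d}\rangle/\sqrt{d!}$ with symmetric tensors $P_d$,
\begin{equation}\label{eq:fock}
\|P\|_M^2=\textstyle\sum_d\langle P_d,M^{\otimes d}P_d\rangle .
\end{equation}
This is increasing in $M$. By simultaneous diagonalization, it obeys H\"older's inequality for weighted geometric means of commuting operators.

We use two further facts \cite{Barg,Janson}. First, the mean of a polynomial of a complex Gaussian vector depends only on the mean and the unconjugated second moments of that vector. Second, for a polynomial $P$ and a real covariance $\Sigma$, let $\tilde P(x)=\E P(x+\ii\Sigma^{1/2}\bnu)$. Then $\E\tilde P(x+\Sigma^{1/2}\bnu)=P(x)$, and expansion in Hermite polynomials gives
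\begin{equation}\label{eq:SB}
\E|\tilde P(x+\Sigma^{1/2}\bnu)|^2=\|P(x+\cdot)\|_\Sigma^2 .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Normalize $\E|F|^2=1$. Let $\bar F(A)=\E F(A+G)$, where $G$ has real standard Gaussian entries. Define a polynomial in $\sigma$ and $A$ by
\[
\varphi(\sigma;A)=\E_{\bze'}\bar F\Big(\big((\ba_\ell+\ii\bze'_\ell)\bb_\ell^T+A_\ell\big)_\ell\Big).
\]
Let $H$ multiply each block $A_\ell$ on the right by $\bb_\ell\bb_\ell^T$. Write $H=H_0+H_1$, where $H_j$ acts on the blocks with $\bb_\ell\in\sigma_j$. The two facts give $\varphi(\sigma;A)=\E[F(\tilde W+A)\mid\cX]$ and
\begin{equation}\label{eq:base}
\E\|\varphi\|^2_{I-H}=1 .
\end{equation}
Norms are always taken in the variable $A$.

Apply the map $P\mapsto\tilde P$ to $\varphi$ in the variables $\sigma_j$, with the covariance of the noise in $R$, and evaluate the result at $R$. This gives an $\cR_j$-measurable polynomial $\tilde\varphi_j(A)$ with $\E[\tilde\varphi_j\mid\cX]=\varphi$. Put $\varphi_j^\flat=\E[\tilde\varphi_j\mid\cS]$. It is given by the formula for $\varphi$, with $\ba_\ell+\ii\bze'_\ell$ replaced by $\ba_\ell+\bnu_\ell+\ii\sqrt2\bze_\ell'$ whenever $\ba_\ell\in\sigma_j$.

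Let $U_j$ multiply each block $A_\ell$ by $\bu_\ell\bu_\ell^*$, on the left if $\ba_\ell\in\sigma_j$ and on the right otherwise. Let $U'_j$ be the same operator after every mode with $|\bu_\ell|^2>\tau$ is set to zero. Put $\theta=\lambda^{1/8}$, $Q_j=I+\theta^{-4}U_j'$ and
\[
\gamma^k=1+\frac{\theta^{-4}(\tau+2)}{1-\theta^4},\qquad\beta=\frac{\log(1+\theta^{-2}\tau)}{\log(1+\theta^{-4}\tau)}<1 .
\]
Both $k\log\gamma$ and $1/(1-\beta)$ are $O(\log\tau)$, with constants depending on $\lambda$. So if $C_0$ is large,
\begin{equation}\label{eq:gamma}
\gamma^{1/(1-\beta)}\le1/\theta .
\end{equation}
We compare the three quantities
\begin{gather*}
X=\textstyle\sum_j\E\|\varphi_j^\flat\|^2_{\theta^2Q_j},\qquad Y=\sum_j\E\|\varphi^\flat_j\|^2_{\theta I},\\
Z=\textstyle\sum_j\E\|\tilde\varphi_j\|^2_{\gamma\theta^2I}.
\end{gather*}
It suffices to prove $Z\le3$. Indeed $\E|\tilde\varphi_j(0)|^2\le Z$, and
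\[
\E\langle F,\bpsi\rangle=\E\langle\tilde\varphi_j(0),\bpsi\rangle=\E\langle\tilde\varphi_j(0),\E[\bpsi\mid\cR_j]\rangle .
\]

\emph{Step 1: rare events.} On polynomials of degree at most $D$ with the norm $\|\cdot\|_I$, the derivative in a direction $\Xi$ has norm at most $|\Xi|\sqrt D$, where $|\Xi|$ is the Frobenius norm. Taylor's formula gives, for $\mu\ge1$,
\begin{equation}\label{eq:shift}
\|P(\Xi+\cdot)\|_{\mu I}\le\mu^{D/2}\Big(1+\frac{|\Xi|}{\sqrt n}\Big)^De^{\sqrt{nD}}\|P\|_I .
\end{equation}
Both $\tilde\varphi_j$ and $\varphi_j^\flat$ are averages of translates $\bar F(\Xi+\cdot)$. Each block of $\Xi$ is the outer product of Gaussian perturbations of $\ba_\ell$ and $\bb_\ell$, with variances $O(1)$ and $O(1/n)$ per entry. For $D\le n$, moments of order $O(D)$ of $1+|\Xi|/\sqrt n$ and of $1+|\bu_\ell|$ are therefore $e^{O(D)}$.

Conversely, $\bar F(A)$ is the mean over $\bnu$ of $\varphi(\sigma;(A_\ell+(\bnu_\ell-\ba_\ell)\bb_\ell^T)_\ell)$, and $I-H\succeq I/K$. So (\ref{eq:base}) and (\ref{eq:shift}) give $\|\bar F\|_I\le e^{O(\sqrt{nD})}$. Altogether,
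\begin{equation}\label{eq:crude}
\max\big(\E\|\tilde\varphi_j\|_I^4,\ \E\|\varphi_j^\flat\|^4_{I+U_j}\big)\le e^{O(\sqrt{nD})}.
\end{equation}
For small $c$, the Cauchy--Schwarz inequality now lets us discard events of probability $e^{-c_0n}$ at an exponentially small cost. The degree bound is needed only to control such events.

\emph{Step 2: from noise to modes.} By (\ref{eq:SB}), the mean of $|\tilde\varphi_{1-j}(A)|^2$ equals that of $|\varphi(\sigma+\bw;A)|^2$, where $\bw$ is circular complex noise on $\sigma_{1-j}$ with the same variances as in $R$. We move $\bw$ into $A$, one block at a time.

If $\bb_\ell\in\sigma_j$, the noise is on $\ba_\ell$, and it simply adds $\bw\bb_\ell^T$ to $A_\ell$. If $\ba_\ell\in\sigma_j$, the noise is on $\bb_\ell$. Inside the mean of $\bar F$ we may then replace $(\ba+\ii\bze')(\bb+\bw)^T$ by
\[
(\ba+\bnu+\ii\sqrt2\bze')\bb^T+(\ba-\bnu+\ii\sqrt2\bze)\bw^T .
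\]
The reason is that the scalar pairs $(\ii\zeta',\ii\zeta')$ and $(\nu+\ii\sqrt2\zeta',\,-\nu+\ii\sqrt2\zeta)$ both have all their unconjugated second moments equal to $-1$.

Hence $\varphi(\sigma+\bw;A)=\E_{\bnu,\bze}\,\varphi_j^\flat(A+A')$, where, given $\cS$, the shift $A'$ is circular Gaussian with covariance $U_j$. Jensen's inequality and Step 1 give
\[
\E\|\tilde\varphi_{1-j}\|^2_{\gamma\theta^2I}\le\E\|\varphi_j^\flat\|^2_{\gamma\theta^2I+U_j'}+o(1).
\]
By concavity, $1+\theta^{-2}x\le(1+\theta^{-4}x)^\beta$ on $[0,\tau]$. With (\ref{eq:gamma}) this yields
\[
\gamma\theta^2I+U_j'\preceq\gamma\theta^2Q_j^\beta\preceq(\theta^2Q_j)^\beta(\theta I)^{1-\beta}.
\]
H\"older's and Young's inequalities now give
\begin{equation}\label{eq:ZXY}
Z\le\beta X+(1-\beta)Y+o(1).
\end{equation}

\emph{Step 3: from modes to noise.} Fix $j$ and $d\le D$, and drop $j$ from $Q_j$. Let $P$ be the degree-$d$ tensor of $\tilde\varphi_j$ in (\ref{eq:fock}). That of $\varphi^\flat_j$ is $\E[P\mid\cS]$. On the Hilbert space of square-integrable $\cR_j$-measurable tensors, consider the bounded positive semidefinite operator
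\[
\mathcal KP=\E\big[Q^{\otimes d}\,\E[P\mid\cS]\ \big|\ \cR_j\big].
\]
The pair $(j,d)$ contributes $\theta^{2d}\langle P,\mathcal KP\rangle$ to $X$, and $\gamma^d\theta^{2d}\|P\|^2$ to $Z$. Jensen's inequality for the spectral measure of $\mathcal K$ gives
\begin{equation}\label{eq:spec}
\langle P,\mathcal KP\rangle^k\le\|P\|^{2k-2}\langle P,\mathcal K^kP\rangle .
\end{equation}
If $Q_{(i)}$ is the value of $Q$ at step $i$ of the chain, then
\[
\langle P,\mathcal K^kP\rangle=\E\big\langle P(R_0),(Q_{(1)}\cdots Q_{(k)})^{\otimes d}P(R_k)\big\rangle .
\]

We bound this product block by block on the event (\ref{eq:hyp}). Let $\Upsilon$ have columns $\bu_{\ell,1},\dots,\bu_{\ell,k}$, so that $\|\Upsilon\|^2\le\tau+2$. Expanding,
\[
\prod_{i=1}^k(I+\theta^{-4}\bu_{\ell,i}\bu_{\ell,i}^*)=I+\theta^{-4}\Upsilon(I-\theta^{-4}N_\ell)^{-1}\Upsilon^* .
\]
Since $\theta^{-4}\|N_\ell\|\le\theta^4$, the norm is at most $\gamma^k$. Off that event it is at most $(1+\theta^{-4}\tau)^k$. So (\ref{eq:crude}) gives, for small $c$,
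\[
\langle P,\mathcal K^kP\rangle\le\gamma^{kd}\|P\|^2+e^{-c_0n/3}.
\]
By (\ref{eq:spec}) and (\ref{eq:crude}), after decreasing $c$,
\[
\langle P,\mathcal KP\rangle\le\gamma^d\|P\|^2+e^{-c_0n/(4k)} .
\]
Summing over $j$ and $d$ gives $X\le Z+o(1)$. With (\ref{eq:ZXY}),
\begin{equation}\label{eq:XZY}
\max(X,Z)\le Y+o(1).
\end{equation}

\emph{Step 4: back to the norm of $F$.} By (\ref{eq:SB}) applied to $\bnu$,
\[
\E\|\varphi_j^\flat\|^2_{\theta I}=\E\|\varphi\|^2_{\theta I+H_{1-j}}\le\E\|\varphi\|^2_{\theta I+H}.
\]
Put $M_j=\theta^2(I+C_0H_j)$. As $C_0\le s_\ell\le\tau$, we have $M_j\preceq\theta^2Q_j$. Jensen's inequality over $\bnu$ gives $\sum_j\E\|\varphi\|^2_{M_j}\le X$.

If $C_0$ is large, then $(1+x/\theta)^4(1-x)^{-2}\le1+C_0x$ for $0\le x\le1-1/K$. Therefore
\[
\theta I+H\preceq(I-H)^{1/2}M_0^{1/4}M_1^{1/4},
\]
and these operators commute. H\"older's inequality and (\ref{eq:base}) give $Y\le\sqrt{2X}$. By (\ref{eq:XZY}), $Y\le2+o(1)$ and $Z\le2+o(1)$.
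\end{proof}

\section{Degree and phase transitions}\label{sec:degree}

{\bf Below linear degree:} We verify (\ref{eq:hyp}) for the model of Lemma~\ref{lem:cond}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\eps>0$ as in Lemma~\ref{lem:contract}, with $\cE(\eps)\ge\cE^+-\eta/2$. Write $v=(v_\ell,\hat v_\ell)_\ell$ and $\lambda=(1+\lambda_0)/2$. We will take $\delta$ small, then $T$ large, and then $n\to\infty$. Constants written $C$ do not depend on $\delta$ or $T$. We realize the side information as $\bB_0^{(L)}/\sqrt\eps$. Given $\cG$, an estimator $F$ of degree $D\le n$ is then a polynomial of degree $D$ in $\tilde W$.

\emph{Step 1: rounding.} The coefficients in Lemma~\ref{lem:cond}(iii) couple neighboring layers, so we reveal them with finite precision. There is an $\cX$-measurable event $\Omega$, of probability tending to one, on which:
\begin{itemize}
\item (ii) and (iv) hold with deterministic $o(\cdot)$ bounds;
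\item the coefficients and norms in (iii) are at most $n$;
\item (\ref{eq:K}) holds with $K/2$ in place of $K$;
\item $\bpsi:=\bx-\hat\bh_T^{(L)}$ has $\cE(\eps)-o(1)\le|\bpsi|^2/n\le C$.
\end{itemize}
Here $K$ depends only on the model, since the limit of $|\ba^\circ_\ell|^2/n_{\ell-1}$ is at most $4$ and that of $|\bb^\circ_\ell|^2$ is at most $1-\Delta_\ell/(2\rho_\ell+2\Delta_\ell)$.

Round the coefficients to multiples of $e^{-\sqrt n}$. Their list $J$ takes $e^{o(n)}$ values on $\Omega$, and we make it constant off $\Omega$. Let $\tilde\PP$ be the law obtained by conditioning on $\Omega$ and drawing $\tilde W$ with the rounded vectors.

Given $\cX$, the log-density of the new law of $\tilde W$ with respect to the old one is a quadratic polynomial of $L^2$ norm $n^{O(1)}e^{-\sqrt n}$. So the density has $L^{n^2}$ norm $1+o(1)$. Gaussian hypercontractivity \cite{Janson} states that $\|P\|_{L^q}\le(q-1)^{D/2}\|P\|_{L^2}$ for $q\ge2$ and $P$ of degree $D$. With H\"older's inequality it gives
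\begin{equation}\label{eq:round}
\E|F-\bx|^2\ge(1-o(1))\,\tilde\E|F-\bx|^2 .
\end{equation}
From now on $\ba_\ell,\bb_\ell$ are the rounded vectors. Let $\cF_j$ be generated by $\cG$, $J$ and the variables on layers of parity $1-j$. It determines $\sigma_{1-j}$.

\emph{Step 2: overlaps for independent units.} With $V=V_T$ for the matrix $\ell$, choose
\[
s_\ell=V/(\delta v_\ell),\qquad\hat s_\ell=1/(V\delta\hat v_\ell),
\]
as well as $\tau=C/\delta$ with $C$ large, and $k=\lceil C_0\log^2\tau\rceil$. First run the chain under $\PP^\circ$, with $\ba^\circ,\bb^\circ$ and without conditioning on $J$. The units then evolve independently.

Observing an entry $R$ of the noisy copy of $\ba^\circ$ updates $(\omega_T,V)$ to
\[
\omega'=\omega_T+\frac{\sqrt VR+Vg_T}{1+s},\qquad V'=\frac{Vs}{1+s}.
\]
This raises $m_\ell$ by at most $\delta v_\ell$. Observing the noisy copy of $\bb^\circ$ raises $\hat m_\ell$ by $\delta\hat v_\ell$. So a unit of parity $j$ is in the scalar model at a point $p'$ with $p_T\le p'\le p(\eps)+\delta v$.

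An inner product of modes is $\kappa=O(1/\delta)$ times an empirical mean of products of a scalar variable $u$. Put $\mu=\E[u\mid\cR_j]$. For a mode built on $\bb^\circ$, we have $\kappa=s_\ell$, $u=(h-\hat h_T)/\sqrt V$ and $\mu=(\hat h(p')-\hat h_T)/\sqrt V$. For a mode built on $\ba^\circ$, we have $\kappa\to\alpha_\ell\hat s_\ell$ and $u=a^\circ-\nu+\ii\sqrt2\zeta$. The mean of this $u$ given $\cX$ and $R$ is
\[
a^\circ-\frac{R-a^\circ}{s}=\sqrt V\Big(\frac{z-\omega'}{V'}-g_T\Big),
\]
so $\mu=\sqrt V(g(p')-g_T)$.

Let $\varrho_i$ be the limiting mean overlap of modes that are $i$ steps apart. By (\ref{eq:incr}), in both cases $\varrho_1=\kappa\E\mu^2$ is a coordinate of $\SE(p')-\SE(p_{T-1})$ divided by the same coordinate of $\delta v$. Lemma~\ref{lem:contract} gives $\varrho_1\le\lambda_0+o_T(1)$.

The transition operator of the chain is a positive semidefinite contraction. Hence, for $i\ge2$,
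\[
0\le\varrho_i\le\varrho_2=\kappa\,\E\bar\mu^2,\qquad\bar\mu=\E[\mu\mid\cS].
\]
We have $\E(\E[\bar\mu\mid\cG])^2=o_T(1)$ by (\ref{eq:incr}). To bound the conditional variance, draw two independent states of the unit given $\cG$. The corresponding Gaussian densities $\pi,\pi'$ of its observation satisfy $\int(\sqrt\pi-\sqrt{\pi'})^2\le C\delta\Gamma^2$. Here $\Gamma$ is the distance between the two values of $(a^\circ+\nu,h)$, with any absent coordinate omitted, and is uniformly sub-Gaussian. By the Cauchy--Schwarz inequality,
\[
\Big(\int\mu\,(\pi-\pi')\Big)^2\le C\delta\Gamma^2\int\mu^2(\pi+\pi').
\]
So the mean conditional variance of $\bar\mu$ is at most $C\delta\|\mu\|_{L^2}\|\mu\|_{L^4}\|\Gamma\|^2_{L^8}\le C\delta^{3/2}$ for large $T$. It follows that
\[
\textstyle\sum_{i=1}^{k-1}\varrho_i\le\lambda_0+Ck\sqrt\delta+o_T(1)<\lambda
\]
for small $\delta$ and large $T$. This sum bounds the norm of the limit of $\E N_\ell$. The entries of $N_\ell$ and the $|\bu_{\ell,i}|^2$ are averages of independent sub-exponential variables. So (\ref{eq:hyp}) holds with a fixed margin, except with exponentially small probability.

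\emph{Step 3: transfer to $\tilde\PP$.} Let $\Lambda$ be the density of $(\cX,\bnu,\bze,R)$ under $\tilde\PP$ with respect to its law in Step 2. By the definition of $\Omega$, $\E^\circ\Lambda^2\le e^{o(n)}$. So $\tilde\PP(\Lambda>e^{\iota n})\le e^{-\iota n+o(n)}$ for each $\iota>0$.

A move of the $\tilde\PP$-chain conditions on $J$ and on the $\sigma$-field $\mathcal A$ used by the same move in Step 2. Its density with respect to that move is at most the new value of $\Lambda$ divided by $\Lambda_J$, where $\Lambda_w=\E^\circ[\Lambda1_{\{J=w\}}\mid\mathcal A]$. Moreover
\[
\tilde\PP(\Lambda_J<e^{-\iota n})=\sum_w\E^\circ\big[\Lambda_w1_{\{\Lambda_w<e^{-\iota n}\}}\big]\le e^{-\iota n+o(n)}.
\]
By stationarity, outside an exponentially unlikely event the whole trajectory has density at most $e^{(4k+1)\iota n}$ with respect to the chain of Step 2. On $\Omega$, the modes built from $\ba,\bb$ and from $\ba^\circ,\bb^\circ$ differ by $o(1)$. Taking $\iota$ small shows that (\ref{eq:hyp}) fails with probability at most $e^{-2c_0n}$ under $\tilde\PP$, for some $c_0>0$.

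\emph{Step 4: conclusion.} The chain does not change $(\cG,J)$. By Markov's inequality, with probability tending to one the conditional law given $(\cG,J)$ satisfies the hypotheses of Proposition~\ref{prop:main}. Work under such a law, and let $j$ be the parity of $L$.

We have $\bpsi=\sqrt{n\delta v_L}\,\bu_L+o(\sqrt n)$. The quantity $\E|\E[\bpsi\mid\cR_j]|^2$ is the mean inner product of two successive values of $\bpsi$. By (\ref{eq:hyp}) it is at most $n\delta v_L$ for large $n$. Apply the proposition to $F'=F-\hat\bh_T^{(L)}$:
\begin{align*}
\E|F-\bx|^2&=\E|\bpsi|^2+\E|F'|^2-2\E\langle F',\bpsi\rangle\\
&\ge n\big(\cE(\eps)-3\delta v_L-o(1)\big).
\end{align*}
We may assume $3\delta v_L\le\eta/2$. Averaging and using (\ref{eq:round}) completes the proof.
\end{proof}

{\bf Bounded degree:} We use the master theorem of \cite[Thm.~2.10 and App.~F]{Yang}. It covers any fixed computation that starts from i.i.d.\ Gaussian vectors and uses polynomially bounded entrywise maps and products with the Gaussian matrices and their transposes. It states that empirical averages of polynomially bounded functions converge almost surely, with the following limits.

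An entry of $W\bm v$ is a centered Gaussian plus a linear combination of the vectors previously multiplied by $W^T$. The coefficients are the mean derivatives of $v$ with respect to the Gaussian parts of those earlier products. The Gaussian parts of $W\bm v$ and $W\bm v'$ have covariance $\E vv'$. For $W^T$ the same holds with a factor $\alpha$. Gaussian parts are independent of the initial vectors, across matrices, and between $W$ and $W^T$.

\begin{proof}[Proof of Theorem~\ref{thm:const}]
Call $p$ \emph{reachable} if such a computation, polynomial in the weights and using bounded functions of the entries of $\by$, produces fields whose limit law is that of the scalar model at $p$. The point $0$ is reachable.

Let $p$ be reachable. The fields are sub-Gaussian, so polynomials in them are dense in $L^2$, allowing bounded functions of $y$ as coefficients on layer $0$. Take such approximations $h',g'$ of $\hat h(p),g(p)$. Form $W\bh'$ and $W^T\bg'$, and subtract the multiples of previously computed vectors prescribed above.

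The first result is Gaussian in the limit, with variance $\E h'^2$ and covariance $\E hh'$ with $z$. The second is $\alpha\E[\Theta g']\,h+\cN(0,\alpha\E g'^2)$, by Gaussian integration by parts. After rescaling, these are fields at
\[
m=(\E hh')^2/\E h'^2,\qquad\hat m=\alpha(\E\Theta g')^2/\E g'^2,
\]
where $0/0=0$. This point lies below $\SE(p)$ and can be made arbitrarily close to it. By continuity from below, every iterate of (\ref{eq:seed}) with $\eps=0$ is a limit from below of reachable points. One more polynomial approximation gives an estimator $F$ of bounded degree such that $|F-\bx|^2/n$ converges to a constant below $\cE(0)+\eta$.

It remains to check uniform integrability. By (\ref{eq:start}) with $\eps=0$, we can write $\sqrt{n_\ell}\,W=G+(\ba-\kappa G\bb)\bb^T$. Here $G$ is standard Gaussian and independent of the hidden variables, and $\kappa=(1+\sqrt{1-|\bb|^2})^{-1}$. Call \emph{tree vectors} those built from $\ba$, $\sqrt{n_\ell}\,\bb$, $\bx$, constants and bounded functions of $\by$, using entrywise products and multiplication by $G/\sqrt{n_\ell}$ or its transpose. Then $|F-\bx|^2/n$ is a polynomial with bounded coefficients in empirical means of tree vectors.

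Such a mean is $O(n^{-1-r/2})$ times a sum over labelings of a tree with $r$ edges. A labeling has non-zero expectation only if every entry of $G$ that occurs is repeated, and it then uses at most $r/2+1$ labels. The entries of the starting vectors have bounded moments, so the expectation is $O(1)$. Entrywise powers of tree vectors are tree vectors, so all moments are bounded.
\end{proof}

{\bf Linear degree:} Smoothing the Bayes estimator in the weights makes its Hermite expansion converge geometrically.

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Let $W$ denote all the weights, and let $W_r=rW+\sqrt{1-r^2}\,W'$ for an independent copy $W'$ and $0<r<1$. Write $\bm o_s=\sqrt s\,\bx+\cN(0,I)$, and let $e_r(s)$ be the unnormalized Bayes error given $(\by,W_r,\bm o_s)$. The derivative of the mutual information of a Gaussian channel in its signal-to-noise ratio is half the Bayes error \cite{GSV}. Therefore
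\[
\tfrac12\int_0^\eps(e_r-e_1)\,ds=I(\bm o_\eps;W\mid\by,W_r).
\]
The right side is at most the information between $W$ and all the variables of the network, given $W_r$. By the chain rule this equals
\[
\sum_\ell\frac{n_{\ell-1}}2\,\E\log\Big(1+\frac{(1-r^2)|\bh^{(\ell)}|^2}{n_\ell\Delta_\ell}\Big)\le C(1-r)n .
\]
By monotonicity in $s$, $e_r(\eps)/n\le\MMSE+\eta/2$ for some fixed $r<1$.

Project the corresponding posterior mean onto the ball of radius $\sqrt{(\rho_L+1)n}$. This adds $o(n)$ to its error. Then average over $W'$, which adds nothing. For fixed $(\by,\bm o_\eps)$, the result $M(W)$ is the Ornstein--Uhlenbeck operator $T_r$ applied to a function bounded by $O(\sqrt n)$. Let $F$ be its Hermite expansion up to degree $D$. By hypercontractivity, $T_{\sqrt r}$ is a contraction from $L^2$ to $L^q$ for $q=1+1/r>2$. So $\|M-F\|^2_{L^q}\le Cnr^D$ under the unconditioned Gaussian law.

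Given all the variables of the network, the density of $W$ with respect to that law is at most
\[
\Lambda=\textstyle\prod_\ell(\bar V_\ell/\Delta_\ell)^{n_{\ell-1}/2}e^{|\ba_\ell|^2/2},
\]
in the notation of (\ref{eq:start}) with no seed. H\"older's inequality gives $\E|M-F|^2\le Cnr^D\,\E\Lambda^{2/q}$. The $\ba_\ell$ are independent standard Gaussian vectors and $2/q<1$. The moments of order $O(n)$ of $\bar V_\ell$ are $e^{O(n)}$, by induction over the layers. Another use of H\"older's inequality gives $\E\Lambda^{2/q}\le e^{O(n)}$. The error $\E|M-F|^2$ therefore vanishes when $D$ is a large enough multiple of $n$.
\end{proof}

\section{Results for selected problems}\label{sec:examples}

{\bf Regression and perceptron with correlated data:} Sparse regression and binary perceptron learning through a product $W^{(1)}W^{(2)}$ are two of the examples in \cite{MKMZ}. They satisfy our assumptions once both layers carry Gaussian noise, however small. Theorem~\ref{thm:lower} then bounds all polynomials of degree $o(n)$ in the two factors, and so in particular those in their product.

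{\bf Two-layer decoder:} The third example has $\bx$ uniform on $\{\pm1\}^n$ and
\[
\by=W^{(1)}\operatorname{sgn}\big(W^{(2)}\bx+\cN(0,\Delta_2I)\big)+\cN(0,\Delta_1I).
\]
Our theorems cover it with the parameters used in \cite{MKMZ}. Its hard phase was located numerically there. The next statement gives a hard region without any numerical input.

\begin{proposition}
(a) If $\alpha_2\ge1$ and $\alpha_1\alpha_2<1/20$, then $\cE^+\ge4/5$ for all $\Delta_1,\Delta_2>0$.

(b) Given $\eta>0$, let $\alpha_2$ be large enough. Then for every $\alpha_1>0$ and all small enough $\Delta_1,\Delta_2$, we have $\limsup\MMSE\le\eta$.
\end{proposition}

\begin{proof}
(a) For a uniform sign or a standard Gaussian, the mean square of the posterior mean is at most twice the mutual information with the observation. Also $\E g^2\le1/V$. So the coordinates of $\SE(p)$, marked by primes, satisfy
\begin{align*}
m_1'&\le\hat m_1-\log(1-m_2),&\hat m_1'&\le\alpha_1/(1-m_1),\\
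m_2'&\le\hat m_2,&\hat m_2'&\le\alpha_2\hat m_1/(1-m_2).
\end{align*}
At $\bar p=(m_1,\hat m_1,m_2,\hat m_2)=(\frac12,3\alpha_1,\frac14,\frac15)$ we get $\SE(\bar p)<\bar p$ and $m_2'\le1/5$. Hence $p(\eps)\le\bar p$ and $\cE(\eps)\ge4/5$ for small $\eps$.

(b) Let $\bh'$ be the least-squares fit to $\by$ in $\{\pm1\}^{n_1}$. With high probability, $|W^{(1)}(\bh'-\bh^{(1)})|^2\le5\Delta_1n_0$. A fixed vector at relative Hamming distance at least $\kappa$ from $\bh^{(1)}$ satisfies this with probability at most $(5e\Delta_1/4\kappa)^{n_0/2}$. By a union bound, the fraction of entries where $\bh'$ and $\operatorname{sgn}(W^{(2)}\bx)$ differ is as small as we like once $\Delta_1,\Delta_2$ are small.

A fixed $\bx'\in\{\pm1\}^n$ at relative distance at least $\eta/4$ from $\bx$ changes each of these signs independently, with probability at least $\eta/(2\pi)$. For large $\alpha_2$, Chernoff's bound and a union bound show that with high probability every such $\bx'$ changes a fraction at least $\eta/(4\pi)$ of them. The vector whose signs best match $\bh'$ therefore has error at most $\eta+o(1)$.
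\end{proof}

When both conditions hold, exhaustive search recovers the signal almost perfectly, while every polynomial of degree $o(n)$ has error at least $4/5-o(1)$.

\begin{thebibliography}{99}
\bibitem{MKMZ} A. Manoel, F. Krzakala, M. M\'ezard, and L. Zdeborov\'a, ``Multi-layer generalized linear estimation,'' in \emph{Proc. ISIT}, 2017, arXiv:1701.06981.
\bibitem{Gabrie} M. Gabri\'e, A. Manoel, C. Luneau, J. Barbier, N. Macris, F. Krzakala, and L. Zdeborov\'a, ``Entropy and mutual information in models of deep neural networks,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{ChenXia} H.-B. Chen and J. Xia, ``Free energy of multi-layer generalized linear models,'' \emph{Commun. Math. Phys.}, 2023, arXiv:2108.12615.
\bibitem{GB} C. Gerbelot and R. Berthier, ``Graph-based approximate message passing iterations,'' \emph{Inf. Inference}, 2023.
\bibitem{Aubin} B. Aubin, B. Loureiro, A. Baker, F. Krzakala, and L. Zdeborov\'a, ``Exact asymptotics for phase retrieval and compressed sensing with random generative priors,'' in \emph{Proc. MSML}, 2020.
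\bibitem{CMW} M. Celentano, A. Montanari, and Y. Wu, ``The estimation error of general first order methods,'' in \emph{Proc. COLT}, 2020.
\bibitem{MWu} A. Montanari and Y. Wu, ``Statistically optimal first-order algorithms: a proof via orthogonalization,'' \emph{Inf. Inference}, 2024.
\bibitem{KWB} D. Kunisky, A. S. Wein, and A. S. Bandeira, ``Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio,'' arXiv:1907.11636, 2019.
\bibitem{SchW} T. Schramm and A. S. Wein, ``Computational barriers to estimation from low-degree polynomials,'' \emph{Ann. Statist.}, 2022.
\bibitem{MWein} A. Montanari and A. S. Wein, ``Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation,'' \emph{Probab. Theory Related Fields}, 2025.
\bibitem{SohnW} Y. Sohn and A. S. Wein, ``Sharp phase transitions in estimation with low-degree polynomials,'' in \emph{Proc. STOC}, 2025.
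\bibitem{Li} Z. Li, ``Almost sharp equivalence between approximate message passing and low-degree polynomials,'' arXiv:2609.06988, 2026.
\bibitem{FJSW} D. Fu, C. Jones, Y. Sohn, and A. S. Wein, ``Degree-$o(n)$ optimality of approximate message passing,'' arXiv:2611.35830, 2026.
\bibitem{Bolt} E. Bolthausen, ``An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model,'' \emph{Commun. Math. Phys.}, 2014.
\bibitem{FP} A. S. Bandeira, A. El Alaoui, S. B. Hopkins, T. Schramm, A. S. Wein, and I. Zadik, ``The Franz--Parisi criterion and computational trade-offs in high dimensional statistics,'' in \emph{Proc. NeurIPS}, 2022.
\bibitem{Barg} V. Bargmann, ``On a Hilbert space of analytic functions and an associated integral transform, Part I,'' \emph{Comm. Pure Appl. Math.}, 1961.
\bibitem{Janson} S. Janson, \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
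\bibitem{BLM} M. Bayati, M. Lelarge, and A. Montanari, ``Universality in polytope phase transitions and message passing algorithms,'' \emph{Ann. Appl. Probab.}, 2015.
\bibitem{GZ} I. Zadik and D. Gamarnik, ``High dimensional linear regression using lattice basis reduction,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{Yang} G. Yang, ``Tensor programs III: neural matrix laws,'' arXiv:2009.10685, 2020.
\bibitem{GSV} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, 2005.
\end{thebibliography}

\end{document}
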